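# Conditional Optimality of MAG Listing for Counting, Sampling, and Intervention Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

When latent variables are present, observational data determine a maximal ancestral graph (MAG) only up to its Markov equivalence class (MEC). The $N$ MAGs in a MEC on $d$ vertices can be listed in time $N\cdot\mathrm{poly}(d)$, and the list can then be used for counting, sampling, and selecting interventions. In this paper, we ask whether the list can be avoided. We consider very weak forms of these tasks: estimating $\log N$ within any constant factor, drawing one roughly uniform MAG, and approximating the maximal entropy criterion within any constant factor. We prove that solving any one of them in time $N^{1-\varepsilon}\mathrm{poly}(d)$ would have two consequences. Max-$w$-SAT could be solved in time $\mathcal O(2^{(1-\varepsilon/2)n})$ for every fixed $w$, and CNF formulas with any fixed polynomial number of clauses could be decided exponentially faster than by exhaustive search. Unless both are possible, listing attains the optimal exponent of $N$. The recently refuted exponential time hypotheses are not used. Additionally, without any assumption, we give exponentially large MECs for which every representation by case splits and products needs $N^{1-\varepsilon}$ nodes.

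## 1. Introduction

Causal graphs guide both the estimation of causal effects and the design of experiments. When some relevant variables are hidden, the relations among the observed ones are commonly described by a maximal ancestral graph (MAG) (Richardson & Spirtes, 2002). Conditional independence identifies only a Markov equivalence class (MEC) of MAGs, which is summarized by a partial ancestral graph (PAG) (Zhang, 2008).

Many questions concern the whole class. How large is it? What does a typical member look like? Which intervention splits it most evenly? A general approach is to list its members. Wang et al. (2025) showed that the $N$ MAGs of a PAG with $d$ vertices can be listed in time $N\cdot\mathrm{poly}(d)$, and used the list to select interventions by the maximal entropy criterion (He & Geng, 2008). As $N$ can be exponential in $d$, this approach is expensive even with an ideal listing algorithm.

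For directed acyclic graphs (DAGs), the list turned out to be unnecessary: Markov equivalent DAGs can be counted and sampled in polynomial time (Wienöbst et al., 2023). Wang et al. (2025) left the corresponding problem of *MAG counting* open. An NP-hardness proof would not settle the role of listing, because it would leave room for running times such as $\sqrt N\,\mathrm{poly}(d)$ or $N^{o(1)}\mathrm{poly}(d)$. Either would make listing obsolete for these tasks.

In this paper, we therefore study the exponent of $N$. We show that any exponent below one, even for extremely rough answers, would improve exhaustive search for general satisfiability problems. The main difficulty is to keep the class small. We encode a search over $2^n$ assignments in a MEC that has little more than $2^n$ members if there is no solution, while almost all of its members reveal a solution if there is one. We make three contributions.

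(1) We give a gap construction with nearly no loss in the size of the search space. For any constants $\delta>0$ and $D\ge1$, it turns a suitable constraint problem on $n$ bits into a small graph. The graph has at most $2^{(1+2\delta)n}$ cliques *in total* if there is no solution, and a clique with $Dn$ vertices otherwise.

(2) We prove that, for five downstream tasks, the exponent one attained by listing is optimal under an assumption on Max-SAT or CNF-SAT (Assumption 1). This holds even if only two vertices of the PAG carry circles.

(3) Without any assumption, we prove that the case-split-and-product recursions used in DAG counting need $N^{1-\varepsilon}$ steps on some exponentially large classes of MAGs.

## 2. Preliminary

A *mixed graph* has directed, bi-directed, and undirected edges, with at most one edge between two vertices. Each end of an edge carries a *mark*, either an arrowhead or a tail. If $U\leftrightarrow V$, then $U$ is a *spouse* of $V$. A vertex is a *collider* on a path if both of its marks on the path are arrowheads. The collider is *unshielded* if its two neighbors on the path are nonadjacent.

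A mixed graph is *ancestral* if it has no directed cycle, no directed path between spouses, and no arrowhead at a vertex incident to an undirected edge. It is a *MAG* if, moreover, every two nonadjacent vertices can be m-separated. Two MAGs are *Markov equivalent* if they have the same m-separations. The *PAG* $\mathcal P$ of a MEC keeps the marks shared by all members and shows circles ($\circ$) elsewhere. Throughout, $d$ is the number of vertices of $\mathcal P$ and $N$ is the size of its MEC.

The *local structure* of a vertex $V$ in a MAG consists of all marks at $V$. We write $H_V$ for its entropy when the MAG is uniform over the MEC. The *maximal entropy criterion* intervenes on a vertex maximizing $H_V$. Background knowledge (BK) is *singleton* if it concerns marks at one vertex only.

A *clique* of an undirected graph $G$ is any set of pairwise adjacent vertices, including the empty set. We denote the number of cliques by $\kappa(G)$. Logarithms have base two. *Max-$w$-SAT* asks for the largest number of simultaneously satisfiable clauses in a set of clauses with at most $w$ literals each.

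## 3. The Proposed Reduction

Sec. 3.1 revisits the tasks that listing solves. Sec. 3.2 presents a PAG whose MAGs correspond to cliques, and Sec. 3.3 presents the gap construction. We combine them in Sec. 3.4 and discuss the result in Sec. 3.5. The proofs are deferred to App. B.

### 3.1. Revisiting the uses of MAG listing

To make the lower bounds strong, we ask very little of each task.

**Definition 1** (Downstream tasks). Fix an integer $C\ge3$. Each task takes a PAG as input.

- **T1 (size).** Output a number $\hat N$ with $N^{1/C}\le\hat N\le N^{C}$.
- **T2 (sampling).** Output one graph whose distribution is within total variation distance $1-1/C$ of the uniform distribution on the MEC.
- **T3 (intervention selection).** Output a vertex $V$ with $H_V\ge\frac1C\max_UH_U$.
- **T4 (typical direction).** Given an edge $X\circ\!\!-\!\!\circ Y$ and the promise that either $X\to Y$ or $Y\to X$ occurs in at least a $1-1/C$ fraction of the MEC, decide which.
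- **T5 (unreliable singleton BK).** Given a set of claimed arrowheads at one vertex, output a MAG in the MEC that contains at least $1/C$ times as many of them as the best MAG does.

All five tasks become easier as $C$ grows. Algorithms may be randomized, with time bounds holding on every run. Except in T2, they must be correct with probability at least $2/3$.

MAGLIST-POLY lists the MEC of a PAG with $m$ edges in total time $\mathcal O(Nm^3d^4)$ (Wang et al., 2025, Thms. 2 and 3). Given the list, each task is a matter of tabulation. Hence all of them can be solved in time $N\cdot\mathrm{poly}(d)$.

### 3.2. A PAG whose MAGs are cliques

Wang et al. (2025) observed that orienting a $\circ\!\!\to$ edge can constrain a $\circ\!\!-\!\!\circ$ edge, and named this as an obstacle to counting. We use such an interaction to make two families of choices mutually exclusive.

**Definition 2.** Let $G$ and $G'$ be disjoint nonempty undirected graphs. The graph $\mathcal P(G,G')$ contains their vertices, a new vertex $\hat V$ for each of their vertices $V$, and three further vertices $X,Y,O$. Its edges are:

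(1) $X\circ\!\!-\!\!\circ Y$;

(2) $X\circ\!\!\to V$ for each $V$ in $G$, and $Y\circ\!\!\to V$ for each $V$ in $G'$;

(3) $U\leftrightarrow V$ for each edge $UV$ of $G$ or $G'$;

(4) $V\leftrightarrow\hat V\leftrightarrow O$ for each $V$ in $G$ or $G'$.

We call $X$ and $Y$ the *hubs*. Intuitively, the edges in (4) fix every mark outside the hubs. If $X$ has spouses in $G$, they must be pairwise adjacent, and they force $X\to Y$. This in turn forbids any spouse of $Y$.

**Proposition 1.** $\mathcal P(G,G')$ *is a PAG. Its MEC consists of exactly the following graphs, where every $\circ\!\!\to$ edge not mentioned becomes $\to$:*

*(a) for each clique $\mathbf Q$ of $G$, the graph with $X\to Y$ and $X\leftrightarrow V$ for $V\in\mathbf Q$;*

*(b) for each clique $\mathbf Q$ of $G'$, the graph with $Y\to X$ and $Y\leftrightarrow V$ for $V\in\mathbf Q$;*

*(c) the graph with $X\leftrightarrow Y$, and the graph with $X-Y$.*

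*In particular, $N=\kappa(G)+\kappa(G')+2$.*

If selection variables are excluded, only the graph with $X-Y$ disappears, and our lower bounds are unaffected.

### 3.3. Hiding a solution among few cliques

**Definition 3** (Block instance). A *block instance* of arity $w\ge1$ has $K\ge w$ variables $z_1,\dots,z_K\in\{0,1\}^{\ell}$, with $n=K\ell$ bits in total. For each $w$-subset $S$ of $\{1,\dots,K\}$, it has a table $T_S$ of allowed values of $(z_i)_{i\in S}$. A *solution* is an assignment allowed by every table.

Exhaustive search tries $2^n$ assignments. The next result embeds this search in a graph with hardly more cliques than that, while greatly magnifying any solution.

**Proposition 2.** *Fix $0<\delta\le1/4$ and $D\ge1$, and let $L=\lceil D/\delta\rceil$. Consider a block instance with $w\le\delta K$, $L^K\le\sqrt n$, and $n$ sufficiently large. In time $2^{\mathcal O(\delta n)}$, with an absolute constant in the exponent, we can construct a graph $G$ with at most $2^{2\delta n}$ vertices. Its cliques are classified as light or heavy by a polynomial-time test, and:*

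*(1) there are at most $2^{(1+2\delta)n}$ light cliques, each with at most $2\delta n$ vertices;*

*(2) if the instance has no solution, every clique is light;*

*(3) if the instance has a solution, $G$ has a clique with at least $Dn$ vertices.*

We briefly explain the idea. As in the gap reductions of Lin (2021) and Chen et al. (2023), a vertex claims the value of some linear combination of the blocks, and differences between claims are checked against the tables. This bounds the *size* of cliques when there is no solution. It does not give the required bound on their *number*, because a small clique may combine mutually inconsistent claims.

We therefore work over the integers and also prescribe the inner product of every two claims. A vector of norm zero vanishes, so these pairwise conditions enforce every linear relation among the claims, however many vertices it involves. As a result, *every* clique is part of one globally consistent linear encoding, and there are only $2^{n+o(n)}$ cliques. Finally, replicating the vertices turns the gap in size into a gap in number. The use of inner products to enforce linear equations goes back to Behrend (1946) and Abboud et al. (2014).

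### 3.4. Conditional optimality of MAG listing

We now present the main result. It is an implication and needs no assumption.

**Theorem 1.** *Let $0\le\theta<1$. Suppose that, for some $C$, one of T1–T5 can be solved in time $N^{\theta}\mathrm{poly}(d)$, even only on PAGs in which two vertices carry circles. Then, for every $\eta>0$, there are bounded-error randomized algorithms for all of the following.*

*(1) For every fixed $w$, Max-$w$-SAT on $n$ variables, in time $\mathcal O(2^{(\theta+\eta)n})$.*

*(2) For all fixed $w\ge2$ and $K\ge w/\delta$, detecting a $K$-clique in a $w$-uniform hypergraph on $q$ vertices, in time $\mathcal O(q^{(\theta+\eta)K})$. Here $\delta>0$ does not depend on $w$.*

*(3) For every fixed $c$, satisfiability of CNF formulas with $n$ variables and at most $n^c$ clauses of any width, in time $\mathcal O(2^{(1-\varepsilon_c)n})$ for some $\varepsilon_c>0$.*

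Note that the exponent $\theta$ carries over to (1) and (2) with arbitrarily small loss, however large $w$ is. To obtain a lower bound, it suffices that one conclusion fails.

**Assumption 1.** At least one of the following holds for randomized algorithms.

(a) For every $\varepsilon>0$, there is a $w$ such that Max-$w$-SAT cannot be solved in time $\mathcal O(2^{(1-\varepsilon)n})$.

(b) For some $c$, CNF-SAT with $n^c$ clauses cannot be solved in time $\mathcal O(2^{(1-\varepsilon)n})$ for any $\varepsilon>0$.

**Corollary 1.** *Under Assumption 1, for every $C\ge3$ and $\varepsilon>0$, none of T1–T5 can be solved in time $N^{1-\varepsilon}\mathrm{poly}(d)$. Hence MAG listing attains the optimal exponent of $N$ for each of them.*

Thus, under Assumption 1, one random MAG has the same worst-case exponent as the entire list. So does deciding whether 99% of the MAGs contain $X\to Y$ or 99% contain $Y\to X$. Exact counting is covered as well, since it solves T1.

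### 3.5. Discussions on the assumption and the scope

Assumption 1 is unproved and deserves care. The exponential time hypothesis, and hence its strong form, was refuted in 2026; see the account of Alman et al. (2026). The hyperclique and Max-3-SAT hypotheses were refuted as well (Alman et al., 2026; Chan et al., 2026; Fischer, 2026). We rely on none of them.

The subexponential 3-SAT algorithm covers Max-$w$-SAT with linearly many clauses but, as Alman et al. (2026) point out, not dense instances. The new hyperclique algorithms give a saving for each fixed $w$. To our knowledge, no saving independent of $w$ is known, and no exponential saving is known for CNF formulas with an arbitrary polynomial number of clauses. Both would be needed to refute Assumption 1.

The lower bounds concern the worst case. Our PAGs have a hub of large degree, and we claim nothing for bounded degree. The classes used in Thm. 1 may have size polynomial in $d$, of arbitrarily high degree. The next section treats exponentially large classes and removes the assumption, at the price of restricting the algorithms.

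## 4. An Additional Lower Bound without Assumptions

The DAG counting method of He et al. (2015) splits a class into cases and factors each case into independent parts. Talvitie & Koivisto (2019) additionally reuse repeated subproblems. It is natural to seek a recursion of this kind for MAGs. We formalize such recursions generously, identifying a MAG with the set of circles that it orients as arrowheads.

**Definition 4** (Decomposition). A *decomposition* is a rooted directed acyclic graph in which each node computes a family of sets of circles. A leaf computes $\{\emptyset\}$, or $\{\{e\}\}$ for a circle $e$. Every other node has two children, with families $\mathcal F_1$ and $\mathcal F_2$. It computes either their *union* $\mathcal F_1\cup\mathcal F_2$ or their *product* $\{\mathbf A\cup\mathbf B:\mathbf A\in\mathcal F_1,\mathbf B\in\mathcal F_2\}$. The decomposition *represents* the family at its root.

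Cases may overlap, subproblems may be shared, and finding the decomposition is free. The list itself gives a decomposition with $\mathcal O(Nd^2)$ nodes. Thm. 2 shows that little can be gained over the list.

**Theorem 2.** *For every $\varepsilon>0$, there are $\alpha>0$ and infinitely many PAGs with $N\ge2^{\alpha d}$ for which the following holds. Every decomposition representing a subset $\mathcal F$ of the MEC has at least $|\mathcal F|/N^{\varepsilon}$ nodes.*

In particular, the whole class needs $N^{1-\varepsilon}$ nodes. Representing only a constant fraction of it saves at most a constant factor in this bound. Methods that use subtraction are outside the model.

## 5. Related Works

Wang et al. (2024) gave a MAG listing algorithm based on local transformations, and Wang et al. (2025) achieved polynomial time per MAG. A related line studies orientation with BK (Venkateswaran & Perković, 2024). Wang & Zhou (2026) proved that complete orientation with BK is NP-hard. They also bounded an exact search using the fact that new arrowheads at a vertex come from a clique. These works give no lower bound in terms of $N$.

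Our proofs borrow several ideas. Indexing vertices by coefficient vectors and decoding their differences follows Lin (2021) and Chen et al. (2023). Replication is a standard way to obtain hardness of approximate counting, in the spirit of Jerrum et al. (1986). The passage from Max-SAT to hypercliques is due to Williams (2005) and Lincoln et al. (2018), and the width reduction is due to Schuler (2005). The new element of Prop. 2 is an arbitrary constant gap together with a nearly lossless bound on the total number of cliques.

Clinch et al. (2026) obtain square-root speedups for approximate counting. These are relative to a worst-case bound on the number of solutions rather than the actual number, so they do not conflict with Cor. 1. Berkholz & Vinall-Smeeth (2023) used random graphs without large bicliques to bound union-product representations of cliques of fixed size. Thm. 2 applies that idea to exponentially large families.

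## 6. Conclusion

In this paper, we study whether downstream tasks on a PAG can be solved polynomially faster than by listing its MEC. Under Assumption 1 they cannot, even for very rough counting, sampling, and intervention selection. For methods based on case splits and products, we prove a lower bound of the same order without assumptions. The best exponent of $N$ remains open for PAGs of bounded degree, and for deciding whether general BK is consistent with a PAG.

## A. Existing Results

A path $\langle U,\dots,V,W\rangle$ with at least three edges is *discriminating* for $V$ if $U$ and $W$ are nonadjacent, and every vertex strictly between $U$ and $V$ is both a collider on the path and a parent of $W$.

**Lemma 1** (Richardson & Spirtes, 2002). *An ancestral graph is a MAG if and only if no two nonadjacent vertices are joined by a path on which every interior vertex is a collider and an ancestor of an endpoint.*

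**Lemma 2** (Spirtes & Richardson, 1997; see also Zhang, 2008). *Two MAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders and, whenever a path is discriminating for $V$ in both, $V$ is a collider on it in both or in neither.*

## B. Proofs

### B.1. Proof of Proposition 1

*Proof.* We first show that each listed graph is a MAG. Only the hubs have children. Hence a directed path with more than one edge has the form $X\to Y\to V$ or $Y\to X\to V$, and its endpoints are nonadjacent. So there is no directed cycle and no directed path between spouses. When $X-Y$, there are no arrowheads at the hubs. The graph is thus ancestral.

Consider a path as in Lemma 1. Each interior vertex has a child and at least two arrowheads. At most one vertex has both properties, namely $X$ in case (a) or $Y$ in case (b). The path therefore has one interior vertex. Its endpoints lie in the clique $\mathbf Q$ and are adjacent, a contradiction.

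Let $\mathcal M_0$ be the graph in (a) with $\mathbf Q=\emptyset$. All listed graphs have the same marks outside the hubs, and none has an unshielded collider at a hub. No vertex of $\mathcal M_0$ has both a child and two arrowheads, so $\mathcal M_0$ has no discriminating path. By Lemma 2, each listed graph is equivalent to $\mathcal M_0$.

Conversely, let $\mathcal M$ be equivalent to $\mathcal M_0$. Every mark outside the hubs belongs to an unshielded collider of $\mathcal M_0$. Indeed:

- for $V$ in $G$ or $G'$, the vertex $\hat V$ is nonadjacent to all other neighbors of $V$, which include a hub;
- the two neighbors $V,O$ of $\hat V$ are nonadjacent;
- $O$ has at least two neighbors, and they are pairwise nonadjacent.

All these marks are therefore arrowheads in $\mathcal M$.

Since $\mathcal M$ has no unshielded collider at $X$, the neighbors whose edges have an arrowhead at $X$ are pairwise adjacent. They form either $\{Y\}$ or a clique of $G$. Likewise, the corresponding set for $Y$ is $\{X\}$ or a clique of $G'$. If the second alternative holds at both hubs, then $X-Y$, and both cliques are empty because $\mathcal M$ is ancestral. Hence $\mathcal M$ is listed.

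Finally, each mark at a hub takes both values among the listed graphs, so their PAG is $\mathcal P(G,G')$. $\square$

### B.2. Proof of Proposition 2

**Lemma 3.** *Let $A,Z,\Gamma$ be real matrices with $ZZ^\top=A\Gamma A^\top$. Then every linear relation among the rows of $A$ holds among the rows of $Z$, and $Z=Ax$ for some real matrix $x$.*

*Proof.* If a row vector $\lambda$ satisfies $\lambda A=0$, then $\|\lambda Z\|^2=\lambda A\Gamma A^\top\lambda^\top=0$. Thus the columns of $Z$ are orthogonal to the left null space of $A$, so they lie in the column space of $A$. $\square$

*Proof of Proposition 2.* Note that $K\le\log n$, as $L\ge2$. The asymptotic estimates below are uniform in $K$ and $w$.

**Encoding.** Let $\beta=\lceil\sqrt n\rceil$, $B=2^\beta$, and $\mu=\lceil\ell/\beta\rceil$. Encode $z\in\{0,1\}^\ell$ by the row vector $e(z)\in\{0,\dots,B-1\}^\mu$ of its base-$B$ digits. The map $e$ is injective.

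For $1\le i\le K$, let $v_i=(1,i,\dots,i^{w-1})^\top$. Any $w$ of these vectors are linearly independent, since they form a Vandermonde matrix. Let $I=\{0,\dots,L-1\}^K$ and $R=|I|\le\sqrt n$. For $t\in I$, let $A_t$ be the $w\times K$ matrix with columns $t_1v_1,\dots,t_Kv_K$. Put $\Lambda=LK^K$.

**The base graph.** The vertices of $G_0$ are the triples $(\Gamma,t,y)$ such that:

- $\Gamma$ is a symmetric $K\times K$ matrix with entries in $\{0,\dots,\mu B^2\}$;
- $t\in I$;
- $y$ is a $w\times\mu$ matrix with entries in $\{0,\dots,\Lambda B-1\}$ and $yy^\top=A_t\Gamma A_t^\top$.

Two vertices $(\Gamma,t,y)$ and $(\Gamma',t',y')$ are adjacent if and only if both of the following hold.

(E1) $\Gamma=\Gamma'$, $t\ne t'$, and $yy'^\top=A_t\Gamma A_{t'}^\top$.

(E2) If the set $S=\{i:t_i\ne t_i'\}$ has exactly $w$ elements, then for some $(z_i)_{i\in S}\in T_S$,
$$y-y'=\sum_{i\in S}(t_i-t'_i)\,v_i\,e(z_i).$$

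Both conditions are symmetric in the two vertices.

The number of choices for $\Gamma$ is $2^{\mathcal O(\sqrt n\log^2n)}=2^{o(n)}$. A row of $y$ has at most $\rho=(\Lambda B)^\mu$ values. Since $\mu\beta\le\ell+\beta$, $\mu\le\sqrt n+1$, and $\log\Lambda=\mathcal O(\log^2n)$, we have $\log\rho\le\ell+\mathcal O(\sqrt n\log^2n)$. Therefore
$$\rho^K\le2^{n+o(n)},\qquad\rho^w\le2^{\delta n+o(n)}.\tag{1}$$
In particular, $G_0$ has at most $2^{\delta n+o(n)}$ vertices.

**Counting all cliques.** A nonempty clique of $G_0$ has the form $\{(\Gamma,t,y_t):t\in J\}$ for some $J\subseteq I$. Stack the matrices $A_t$ for $t\in J$ into $A$, and stack the $y_t$ into $Z$. The vertex condition and (E1) say that $ZZ^\top=A\Gamma A^\top$.

The matrix $A$ depends only on $J$, and it has a row basis of at most $K$ rows. By Lemma 3, the corresponding rows of $Z$ determine all of $Z$. So each pair $(\Gamma,J)$ admits at most $\rho^K$ cliques. There are at most $2^R\le2^{\sqrt n}$ sets $J$, and Eq. (1) gives
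$$\kappa(G_0)\le2^{n+o(n)}.\tag{2}$$

**A solution gives a clique with $R$ vertices.** Given a solution $z$, let $x$ have rows $e(z_1),\dots,e(z_K)$. Put $\Gamma=xx^\top$ and $y_t=A_tx$. The entries of $\Gamma$ are at most $\mu B^2$, and those of $y_t$ are less than $K^wLB\le\Lambda B$. The triples $(\Gamma,t,y_t)$ for $t\in I$ are thus vertices, and every two of them satisfy (E1) and (E2).

**A clique with more than $R/L$ vertices gives a solution.** Let $J$ be the index set of such a clique. By Lemma 3, there is one real matrix $x$, with rows $x_1,\dots,x_K$, such that $y_t=A_tx$ for all $t\in J$.

Fix a $w$-set $S$. Adding the indicator vector of $S$ modulo $L$ partitions $I$ into $R/L$ orbits of size $L$. Two distinct elements $t,t'\in J$ share an orbit, so they differ exactly on $S$. By (E2), there is $z^S\in T_S$ with
$$\sum_{i\in S}(t_i-t_i')\,v_i\,\bigl(x_i-e(z^S_i)\bigr)=0.$$
The vectors $(t_i-t_i')v_i$ for $i\in S$ are linearly independent. Hence $x_i=e(z_i^S)$ for all $i\in S$. As $e$ is injective, $z_i^S$ does not depend on $S$. These values form a solution.

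**Replication.** Let $b=\lceil Dn/R\rceil$. Obtain $G$ by replacing each vertex of $G_0$ with $b$ pairwise adjacent copies. Copies of different vertices are adjacent exactly when the originals are. Each clique of $G$ projects onto a clique of $G_0$. Call it *heavy* if the projection has more than $R/L$ vertices, and *light* otherwise.

The two preceding steps give claim (2) and, as $bR\ge Dn$, claim (3). The projection of a light clique has at most
$$bR/L\le(Dn+R)/L\le\delta n+\sqrt n$$
copies in total. So a light clique has at most $2\delta n$ vertices. By Eq. (2), the number of light cliques is at most $\kappa(G_0)2^{\delta n+\sqrt n}\le2^{(1+2\delta)n}$. This proves claim (1).

Finally, $G$ has at most $2^{\delta n+o(n)}\le2^{2\delta n}$ vertices. There are at most $2^K\le\sqrt n$ tables, each with at most $2^{\delta n}$ entries. Enumerating the triples and testing all pairs takes time $2^{\mathcal O(\delta n)}$. $\square$

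### B.3. Proof of Theorem 1

**Lemma 4.** *Under the hypothesis of Thm. 1, for every $\eta>0$ there are $0<\delta\le\eta/2$ and $L\ge2$ such that block instances with $w\le\delta K$ and $L^K\le\sqrt n$ can be decided in randomized time $\mathcal O(2^{(\theta+\eta)n})$.*

*Proof.* Let the given algorithm run in time $\mathcal O(N^\theta d^a)$. Put $D=3C^2$, and let $\delta\le1/4$ be chosen below. We may assume that $n$ is large. Build $G$ by Prop. 2. Let $G'$ be the complete graph on $h=\lceil(1+3\delta)n\rceil$ vertices, and form $\mathcal P(G,G')$. By Prop. 1,
$$N=\kappa(G)+2^h+2,\qquad d=\mathcal O(2^{2\delta n}).$$
Put $N_0=2^{h+1}\le2^{2n}$. If there is no solution, then $N\le N_0$. If there is one, then $N>\kappa(G)\ge2^{Dn}>N_0^{C^2}$.

Run the algorithm for the number of steps that it is allowed on a class of size $N_0$. If it does not stop, then $N>N_0$, and we answer *yes*. Otherwise, we interpret its output as follows.

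*T1.* Answer *yes* if and only if $\hat N>N_0^C$. The two bounds on $N$ show that this is correct.

*T2.* Answer *yes* if and only if the spouses of $X$ in the output form a heavy clique of $G$. Without a solution, this never happens. With a solution, at most $2^{(1+2\delta)n}+2^h+2\le N_0$ MAGs fail the test. A uniform MAG then passes with probability at least $1-2^{-n}$. Hence a run answers *yes* with probability at least $1/C-2^{-n}$, and $\mathcal O(C)$ runs suffice.

*T5.* Claim an arrowhead at $X$ on every edge to $G$, and use the test for T2. With a solution, the optimum is at least $Dn$. A valid output then gives a clique with at least $Dn/C>2\delta n$ vertices, which is heavy. Without a solution, no clique is heavy.

For T3 and T4, call $X$ *dominant* if there is a solution, and call $Y$ dominant otherwise. Call a MAG *exceptional* unless the edge between the hubs is directed out of the dominant hub. There are $2^h+2$ exceptional MAGs in the first case and $\kappa(G)+2$ in the second. In both cases, their number is at most $2^{2n}$, their fraction $\pi$ is at most $2^{1-\delta n}$, and at least $2^n$ MAGs are not exceptional.

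*T4.* As $\pi\le1/C$, the promise holds, and the answer identifies the dominant hub.

*T3.* The other hub has the same local structure in all non-exceptional MAGs. Its entropy is therefore at most $1+2n\pi\le2$. The dominant hub has a different local structure in each non-exceptional MAG. Conditioning on whether the MAG is exceptional shows that its entropy is at least $(1-\pi)n>2C$. All remaining vertices have entropy zero. So the dominant hub is the only valid output.

The total time is $2^{\mathcal O(\delta n)}+\mathcal O(2^{(\theta+3\delta+2a\delta)n})$. A sufficiently small $\delta$, depending only on $a$ and $\eta$, gives the result. $\square$

*Proof of Theorem 1.* We reduce the error of Lemma 4 by repetition. Polynomial factors are absorbed by applying it with a smaller $\eta$. Since $\delta\le\eta/2$, the tables below can be built within the stated times.

**(1)** Let $K=\lceil w/\delta\rceil$. Split the variables into $K$ equal blocks, adding fewer than $K$ unused variables if necessary. Assign each clause to one $w$-set $S$ of blocks that contains its variables. For a vector of counts $(k_S)$, let $T_S$ contain the assignments satisfying exactly $k_S$ of the clauses assigned to $S$. There are polynomially many such vectors, since $K$ is constant and there are $\mathcal O(n^w)$ clauses. Apply Lemma 4 to each, and return the largest feasible value of $\sum_Sk_S$.

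**(2)** Let $\ell=\lceil\log q\rceil$, and let $T_S$ contain the tuples that name the $w$ distinct vertices of a hyperedge. As $w\ge2$, the solutions are exactly the ordered $K$-cliques. Lemma 4 applies, and $2^{K\ell}=\mathcal O(q^K)$.

**(3)** Choose $\eta$ with $\theta'=\theta+\eta<1$, and take $\delta,L$ from Lemma 4.

We first treat formulas with at most $n^a$ clauses of width at most $a\log n$, for any constant $a$. Put $K=\lfloor\log n/(4\log L)\rfloor$ and $w=\lfloor\delta K\rfloor$. For large $n$, we have $w\ge\xi\log n$ with a constant $\xi>0$. Let $\gamma=2^{-(2a+1)/\xi}$, and choose a uniformly random set $F$ of $s=K\lfloor\gamma n/K\rfloor$ variables.

Any $w$ given variables all lie in $F$ with probability at most $\gamma^w\le n^{-2a-1}$. Each clause has at most $n^a$ subsets of variables. By a union bound, with probability at least $1-1/n$, every clause has fewer than $w$ variables in $F$.

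Split $F$ into $K$ equal blocks. Each assignment to the variables outside $F$ leaves a block instance of arity $w$ on $s$ bits, and $L^K\le n^{1/4}\le\sqrt s$. By Lemma 4, the total time is $2^{n-s+\theta's}\mathrm{poly}(n)$. This is $\mathcal O(2^{(1-\varepsilon)n})$ for some $\varepsilon=\varepsilon(a)\in(0,1/4]$.

Now consider at most $n^c$ clauses of any width, where we may take $c$ to be an integer. We use the branching of Schuler (2005). Let $u=\lceil4\log(n^c+1)\rceil$. While some clause has more than $u$ literals, branch in two ways: either shorten it to its first $u$ literals, or set these literals to false. The formula is satisfiable if and only if some leaf is.

Along a branch, each clause is shortened at most once. So the number of leaves reached with exactly $r$ steps of the second kind is at most
$$\binom{n^c+r}{r}\le(n^c+1)^r\le2^{ru/4}.$$
Each of them has $n-ru$ variables and width at most $u$. If $ru\le n/2$, the algorithm above applies with $a$ depending only on $c$. Up to polynomial factors, these leaves cost
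$$2^{ru/4}\,2^{(1-\varepsilon)(n-ru)}\le2^{(1-\varepsilon)n}.$$
If $ru>n/2$, exhaustive search costs $2^{ru/4+n-ru}\le2^{5n/8}$, again up to polynomial factors. Summing over $r\le n$ gives the claim with $\varepsilon_c=\varepsilon/2$. $\square$

*Proof of Corollary 1.* We may assume $\varepsilon\le1$. Apply Thm. 1 with $\theta=1-\varepsilon$ and $\eta=\varepsilon/2$. Conclusion (1) contradicts part (a) of Assumption 1, and conclusion (3) contradicts part (b). The upper bound is in Sec. 3.1. $\square$

### B.4. Proof of Theorem 2

A *$t$-biclique* is a pair of disjoint sets of $t$ vertices with all edges between them present.

**Lemma 5.** *Let $G$ have no $t$-biclique, where $t\ge2$. If a decomposition over the vertices of $G$ has $\sigma$ nodes and represents a family $\mathcal F$ of cliques, then $|\mathcal F|\le\sigma2^{4t}$.*

*Proof.* For a node $g$ with family $\mathcal F_g$, let $\mathrm{in}(g)$ be the union of the sets in $\mathcal F_g$. Let $\mathrm{out}(g)$ contain the vertices that are equal or adjacent to every vertex of $\mathrm{in}(g)$. Call $g$ *large* if $|\mathrm{in}(g)|\ge t$, and *small* otherwise. Leaves are small. If the root is small, then $|\mathcal F|\le2^t$, so assume that it is large.

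A large node has $|\mathrm{out}(g)|<2t$, since otherwise there is a $t$-biclique. Let $\mathbf U_g$ be the union of $\mathrm{out}(g)$ and the sets $\mathrm{in}(g')$ for the small children $g'$ of $g$. Then $|\mathbf U_g|<4t$. It suffices to show that each $\mathbf Q\in\mathcal F$ is contained in $\mathbf U_g$ for some large $g$.

We descend through large nodes $g$. We maintain $\mathbf Q=\mathbf A\cup\mathbf B$, where $\mathbf A\in\mathcal F_g$ and $\mathbf A'\cup\mathbf B$ is a clique for every $\mathbf A'\in\mathcal F_g$. This implies $\mathbf B\subseteq\mathrm{out}(g)$. At the root, take $\mathbf B=\emptyset$.

- At a union node, $\mathbf A$ belongs to the family of a child. If that child is small, then $\mathbf Q\subseteq\mathbf U_g$. Otherwise, move to it.
- At a product node, write $\mathbf A=\mathbf A_1\cup\mathbf A_2$. If both children are small, then $\mathbf Q\subseteq\mathbf U_g$. Otherwise, move to a large child, say the first, and replace $(\mathbf A,\mathbf B)$ with $(\mathbf A_1,\mathbf B\cup\mathbf A_2)$.

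The invariant is preserved, and the descent must stop. $\square$

**Lemma 6.** *For all integers $r\ge8$ and $k\ge1$, some graph $G$ on $r^2k$ vertices has no $5k$-biclique and satisfies $\kappa(G)\ge r^{k/4}$.*

*Proof.* Take $k$ groups of $r^2$ vertices, with no edges inside a group. Join vertices in different groups independently with probability $p=r^{-1/k}$. The probability of a $5k$-biclique is at most
$$\binom{r^2k}{5k}^2p^{25k^2}\le r^{20k}r^{-25k}=r^{-5k}.$$

Draw a clique by visiting the groups in order. In group $i$, let $s_i$ be the number of vertices adjacent to all vertices chosen so far. Choose one of these vertices or none, uniformly among the $s_i+1$ options. For fixed $G$, the resulting clique has entropy $\sum_i\mathbb E\log(s_i+1)$, which is at most $\log\kappa(G)$.

Now average over $G$ as well. The earlier choices do not depend on edges incident to group $i$. Given $j<k$ chosen vertices, $s_i$ is therefore binomial with mean $r^2p^j\ge r$. By Chebyshev's inequality, $s_i\ge r/2$ with probability at least $1-4/r\ge1/2$. Hence
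$$\mathbb E\log\kappa(G)\ge\frac k2\log\frac r2\ge\frac k3\log r.$$
We always have $\log\kappa(G)\le k\log(r^2+1)\le3k\log r$. Graphs with a $5k$-biclique thus contribute at most $3r^{-5k}k\log r\le\frac k{12}\log r$ to this expectation. Some other graph has $\log\kappa(G)\ge\frac k4\log r$. $\square$

*Proof of Theorem 2.* Fix an integer $r\ge8$ with $\log r\ge160/\varepsilon$. For each $k$, take $G$ from Lemma 6, and let $G'$ be a single vertex. The PAG $\mathcal P(G,G')$ has $d=2r^2k+5\le3r^2k$ vertices and $N\ge r^{k/4}$. Hence $N\ge2^{\alpha d}$ for $\alpha=(\log r)/(12r^2)$, and $N^{\varepsilon}\ge2^{40k}$.

Suppose a decomposition with $\sigma$ nodes represents a subset $\mathcal F$ of the MEC. Identify the circles at $X$ on edges to $G$ with the vertices of $G$. Replace the leaves for the other three circles with $\{\emptyset\}$. This deletes those circles from every represented set. By Prop. 1, the result is a family of cliques, and each clique arises from at most five MAGs. Lemma 5 with $t=5k$ gives
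$$|\mathcal F|\le5\sigma2^{20k}\le\sigma N^{\varepsilon}.\qquad\square$$
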